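\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}\newcommand{\cZ}{\mathcal Z}
\newcommand{\bs}{\boldsymbol\sigma}\newcommand{\bl}{\boldsymbol\lambda}
\DeclareMathOperator{\dist}{dist}
\title{Ferromagnetic Word Kernels: From Complement Symmetry to an Inverse Lee--Yang Theorem and the Zeta Ordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
By the Lee--Yang theorem, ferromagnetic couplings between the letters of a binary word force all zeros of its transform onto the critical line. We determine, up to a set of density zero, which zero sets this mechanism produces at the density of the Riemann zeros. A multiset with counting function $N(T)\sim cT\log T$ occurs if and only if, for every $0<\alpha<1$,
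\[
N(t+T^\alpha)-N(t)\ge(1-o(1))\,N(T^\alpha)\qquad\text{for almost all }t\le T.
\]
Necessity follows from an inequality for the magnetization in a complex field. Sufficiency follows from a construction that places individual zeros exactly. We obtain an Ising ferromagnet whose Lee--Yang zeros include the ordinate of every nontrivial zero of $\zeta$, with multiplicity, and only $O(T\log\log T)$ other points up to height $T$. The Riemann Hypothesis holds exactly when $\xi$ divides its partition function. The ordinates are an input to the construction, which therefore does not locate the zeros of $\zeta$.
\end{abstract}

\section*{Notation at a glance}
Sets of zeros are multisets, and all counts and inclusions respect multiplicity. We write $a_+\coloneqq\max(a,0)$, and $f\ll g$ means $f=O(g)$. The parameters of the construction are collected in Appendix~\ref{app:notation}.
\begin{center}\small
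\begin{tabularx}{\linewidth}{@{}p{.24\linewidth}X@{}}
\toprule
Symbol & Meaning\\\midrule
$s=\frac12+z$, $z=x+it$ & Strip coordinate; the critical line is $x=0$.\\
$\bs\in\{\pm1\}^V$ & Binary word on a finite set $V$ of sites.\\
$\lambda_v,\ J_{uv}$ & Nonnegative weights and couplings.\\
$Z,\ \G$ & Transform of a finite ferromagnet; the class of limits of such transforms.\\
$\Gamma_F$ & Multiset of all $\gamma>0$ with $F(i\gamma)=0$.\\
$N_\Gamma(T)$ & Number of points of $\Gamma$ in $(0,T]$, always assumed finite.\\
\bottomrule
\end{tabularx}
\end{center}

\section{Introduction}\label{sec:intro}
A binary word with independent letters has the kernel
\begin{equation}\label{eq:kernel}
B(\mathbf p;\bs)\coloneqq\prod_{\sigma_v=1}p_v\prod_{\sigma_v=-1}(1-p_v).
\end{equation}
Y{\i}lmaz \cite{y1,y2} attaches critical-line and critical-strip coordinates to Bernoulli and multinomial kernels of this kind. These coordinates carry the symmetries of Riemann's $\xi$ function. As \cite{y2} points out, symmetry does not place any zero on the line, and the choice of an observable and of a mechanism that does so is left open.

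For binary words a mechanism is known. If agreement between letters is rewarded, the Lee--Yang theorem \cite{ly} puts every zero of the transform on the symmetry axis. Kac \cite{kac} connected this theorem with P\'olya's work on $\xi$, and Newman \cite{n91} pursued the question whether $\xi$ is a limit of such transforms; see also \cite{nw}. That would imply the Riemann Hypothesis.

This leads to an inverse problem: \emph{which spectral sets can the mechanism select?} One can plant a zero at any height $\gamma$ with one letter of weight $\pi/(2\gamma)$, but that letter also creates zeros at $3\gamma,5\gamma,\dots$. Planting the zeta ordinates in this way gives $\asymp T\log^2T$ zeros up to height $T$, and the intended ones form a vanishing proportion. The difficulty is to control almost all zeros at once, using only couplings of one sign.

We solve the inverse problem, up to density zero, for counting functions asymptotic to $cT\log T$. There are four results:
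\begin{enumerate}
\item imaginary fields never lower the real part of the magnetization (Theorem~\ref{thm:mag});
\item in suitable finite ferromagnets, almost all zeros up to an exponentially large height can be moved independently (Proposition~\ref{prop:block});
\item the zero sets that occur are exactly those with an asymptotically superadditive counting function (Theorem~\ref{thm:main});
\item every sufficiently regular multiset, including the zeta ordinates, occurs in full with a surplus of $O(T\log\log T)$ zeros, and this order is optimal in general (Theorem~\ref{thm:quant}).
\end{enumerate}
For a ferromagnet that vanishes at all zeta ordinates, the comparison is
\[
\begin{array}{lcl}
\text{one independent letter per ordinate}&:&\asymp T\log^2T\text{ zeros},\\[2pt]
\text{the present construction}&:&\frac{T}{2\pi}\log T+O(T\log\log T)\text{ zeros},\\[2pt]
\xi\text{ itself}&:&\frac{T}{2\pi}\log T+O(T)\text{ zeros}.
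\end{array}
\]

Section~\ref{sec:construction} contains the definitions and the two main statements. Section~\ref{sec:mag} proves necessity. Sections~\ref{sec:block}--\ref{sec:real} give the construction, which does not depend on Section~\ref{sec:mag}. Section~\ref{sec:xi} treats $\xi$.

\section{Ferromagnetic word transforms}\label{sec:construction}
\subsection{Coupled Bernoulli kernel}
Give the letter at $v$ the logit $\log\frac{p_v}{1-p_v}=2\lambda_vz$. Then \eqref{eq:kernel} equals $e^{z\bl\cdot\bs}/\prod_v2\cosh(\lambda_vz)$. Complementing all probabilities is the map $z\mapsto-z$, that is, $s\mapsto1-s$. We clear the denominator and weight each word by the agreements among its letters.

\begin{definition}[Ferromagnetic transform]
A \emph{finite ferromagnet} consists of a finite set $V$, weights $\lambda_v\ge0$, and couplings $J_{uv}\ge0$ on unordered pairs. With $\mathcal H(\bs)\coloneqq\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v$, its \emph{transform} is
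\[
Z(z)\coloneqq\frac{\sum_{\bs}e^{\mathcal H(\bs)+z\bl\cdot\bs}}{\sum_{\bs}e^{\mathcal H(\bs)}}.
\]
The class $\G$ consists of all locally uniform limits on $\C$ of such transforms.
\end{definition}

This is the Griffiths--Simon class \cite{sg}, expressed through moment generating functions. Disjoint unions of ferromagnets correspond to products of transforms. The Lee--Yang theorem states that $Z(z)\ne0$ for $\Re z\ne0$. By the Laguerre--P\'olya theorem, every $F\in\G$ therefore has the form
\begin{equation}\label{eq:product}
F(z)=e^{bz^2}\prod_{\gamma\in\Gamma_F}\Bigl(1+\frac{z^2}{\gamma^2}\Bigr),\qquad b\ge0,\quad\sum\gamma^{-2}<\infty;
\end{equation}
see \cite{n75,nw}.

\paragraph{One and two letters.}
A single letter has $Z(it)=\cos\lambda t$. We call its positive zeros, the odd multiples of $\pi/(2\lambda)$, its \emph{harmonics}. Two letters with $\tau\coloneqq\tanh J_{12}$ have
\begin{equation}\label{eq:two}
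Z(it)=\cos\lambda_1t\,\cos\lambda_2t-\tau\sin\lambda_1t\,\sin\lambda_2t.
\end{equation}
If a harmonic of the second letter lies a short distance $\Delta$ below one of the first, a weak coupling raises the latter by about $\tau/(\lambda_1\lambda_2\Delta)$. This repulsion drives Section~\ref{sec:block}.

\paragraph{Ternary letters.}
Consider a letter with values $0,\pm1$ and probabilities $p_0$ and $p_+=p_-$, as in the ternary chart of \cite{y2}. For $0<p_0\le\frac12$ it is the average of two ferromagnetically coupled binary letters \cite{g69}. For $p_0>\frac12$ its transform $p_0+(1-p_0)\cosh z$ has zeros off the axis. So the ternary letters that respect the mechanism do not enlarge $\G$.

\subsection{The inverse theorem}
\begin{definition}[Asymptotic superadditivity]
A multiset $\Gamma\subset(0,\infty)$ with counting function $N$ is \emph{asymptotically superadditive} if, for every fixed $\alpha\in(0,1)$ and with $h\coloneqq T^\alpha$,
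\begin{equation}\label{eq:super}
\frac1T\int_0^T\bigl(N(t)+N(h)-N(t+h)\bigr)_+\,dt=o(N(h))\qquad(T\to\infty).
\end{equation}
\end{definition}
The integrand is at most $N(h)$. Thus \eqref{eq:super} says that almost every interval of length $h$ in $[0,T]$ contains asymptotically at least as many points as $(0,h]$.

\begin{theorem}[Inverse Lee--Yang theorem]\label{thm:main}
Let $\Gamma\subset(0,\infty)$ be a multiset with $N_\Gamma(T)\sim cT\log T$, where $c>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $F\in\G$, the symmetric difference of $\Gamma$ and $\Gamma_F$ has $o(T\log T)$ points in $(0,T]$.
\item[(b)] $\Gamma$ is asymptotically superadditive.
\end{enumerate}
\end{theorem}

In (a), the common points agree exactly. No separation of points and no bound on multiplicities is assumed.

\begin{theorem}[Realization in full]\label{thm:quant}
Suppose that, for constants $c>0$, $c'\in\R$ and $A\ge0$,
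\begin{equation}\label{eq:regular}
N_\Gamma(T)=cT\log T+c'T+O(\log^AT)\qquad(T\to\infty).
\end{equation}
Then there is an $F\in\G$ with
\[
\Gamma\subset\Gamma_F,\qquad N_{\Gamma_F\setminus\Gamma}(T)=O(T\log\log T).
\]
For some $\Gamma$ satisfying \eqref{eq:regular}, the bound cannot be replaced by $o(T\log\log T)$.
\end{theorem}

\section{Magnetization in a complex field}\label{sec:mag}
\subsection{The inequality}
For a field $\mathbf z=\mathbf x+i\mathbf t\in\C^V$ and a site $o$, put
\[
\cZ(\mathbf z)\coloneqq\sum_{\bs}e^{\mathcal H(\bs)+\mathbf z\cdot\bs},\qquad
M_o(\mathbf z)\coloneqq\frac{\partial_{z_o}\cZ(\mathbf z)}{\cZ(\mathbf z)}.
\]
We use Griffiths' first inequality \cite{g67}: if all $x_v\ge0$, then $M_o(\mathbf x)\ge0$, strictly so when all couplings are positive and $\mathbf x\ne\mathbf0$.

\begin{theorem}[Magnetization inequality]\label{thm:mag}
If all $x_v\ge0$ and $\cZ(\mathbf x+i\mathbf t)\ne0$, then
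\[
\Re M_o(\mathbf x+i\mathbf t)\ge M_o(\mathbf x)\qquad\text{for every }o\in V.
\]
\end{theorem}
\begin{proof}
We use induction on $|V|$ and, for fixed $|V|$, on the number of nonzero $x_v$. If $\mathbf x=\mathbf0$, complement symmetry makes $\cZ$ real and $\partial_{z_o}\cZ$ imaginary, so both sides vanish.

Otherwise choose $v$ with $x_v>0$. Freeze the other fields and write $\cZ=e^{z_v}\cZ_++e^{-z_v}\cZ_-$. By continuity we may assume that all couplings are positive. We may also assume $\cZ_\pm\ne0$, since these trigonometric polynomials in $\mathbf t$ are positive at $\mathbf t=\mathbf0$. The complex probability of the event $\sigma_v=-1$ is
\[
p\coloneqq\frac w{1+w},\qquad w\coloneqq e^{-2z_v}\frac{\cZ_-}{\cZ_+}.
\]
As $z_v$ varies, $M_o=G(p)$ for an affine function $G$, and $M_v=1-2p$. Put $r\coloneqq|\cZ_-/\cZ_+|$. Let $\widetilde G$ and $\tilde r$ be the same objects when the frozen fields are replaced by their real parts, and put $p_*\coloneqq\tilde r/(1+\tilde r)$.

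The induction hypothesis applies whenever $\Re z_v=0$, that is, $|w|=r$. Applied to $M_v$ at $w=r$, it gives $r\le\tilde r$. Griffiths' inequality gives $\tilde r\le1$. Fixing $\sigma_v=1$ deletes $v$ and adds $J_{uv}\ge0$ to each remaining field, so the hypothesis for $V\setminus\{v\}$ gives
\begin{equation}\label{eq:ind1}
\Re G(0)\ge\widetilde G(0)\ge0.
\end{equation}
If $o=v$, both $G(0)$ and $\widetilde G(0)$ equal $1$.

Let $D_r\coloneqq\{w/(1+w):|w|\le r,\ w\ne-1\}$. For $r<1$ this is the disc with diameter $[-\frac r{1-r},\frac r{1+r}]$, and $D_1$ is the half-plane $\Re p\le\frac12$. We claim that
\begin{equation}\label{eq:ind2}
\Re G\ge\widetilde G(p_*)\quad\text{on }D_r.
\end{equation}
On the boundary this is the induction hypothesis for $M_o$, and for $r<1$ convexity extends it to the disc. If $r=1$, then $\tilde r=1$, so all frozen fields are imaginary. In that case $\widetilde G(p_*)=0$ and $\Re G$ vanishes on the boundary line, so \eqref{eq:ind2} follows from \eqref{eq:ind1}.

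Return to the given $z_v$, and put
\[
\epsilon\coloneqq e^{-2x_v},\qquad\vartheta\coloneqq\frac{\epsilon(1+\tilde r)}{1+\epsilon\tilde r}\in(\epsilon,1).
\]
Then $M_o(\mathbf x)=\widetilde G(\vartheta p_*)$ and $p\in D_{\epsilon r}$. Since $r\le\tilde r$ and $\epsilon<\vartheta$,
\[
\frac{\epsilon r}{1+\epsilon r}\le\vartheta\frac r{1+r},\qquad
\frac{\epsilon r}{1-\epsilon r}\le\vartheta\frac r{1-r}.
\]
Hence $D_{\epsilon r}\subset\vartheta D_r$. By \eqref{eq:ind1} and \eqref{eq:ind2},
\[
\Re G(p)=(1-\vartheta)\Re G(0)+\vartheta\Re G(p/\vartheta)
\ge(1-\vartheta)\widetilde G(0)+\vartheta\widetilde G(p_*)=M_o(\mathbf x).\qedhere
\]
\end{proof}
For one letter the theorem reads $\frac{\sinh2x}{\cosh2x+\cos2t}\ge\tanh x$.

\subsection{Necessity of superadditivity}
For $x>0$ and $F\in\G$, define the smoothed density of zeros
\[
\rho_x(t)\coloneqq\sum_{\gamma\in\Gamma_F}\bigl(P_x(t-\gamma)+P_x(t+\gamma)\bigr),\qquad P_x(u)\coloneqq\frac{x}{\pi(x^2+u^2)}.
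\]
\begin{corollary}[Lowest density at the center]\label{cor:density}
For all $F\in\G$, $x>0$ and $t\in\R$, one has $\rho_x(t)\ge\rho_x(0)$.
\end{corollary}
\begin{proof}
For a finite ferromagnet, $(Z'/Z)(z)=\sum_o\lambda_oM_o(z\bl)$. Theorem~\ref{thm:mag} and a passage to the limit give $\Re(F'/F)(x+it)\ge(F'/F)(x)$. By \eqref{eq:product}, the left side is $2bx+\pi\rho_x(t)$ and the right side is $2bx+\pi\rho_x(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a)$\Rightarrow$(b)]
Altering a set of density zero changes the left side of \eqref{eq:super} by $o(h\log T)$. We may therefore assume $\Gamma=\Gamma_F$. Take $h=T^\alpha$ and $x=h/\log T$. Partial summation gives
\begin{equation}\label{eq:center}
\rho_x(0)=\frac1\pi\int_0^\infty\frac{4xu\,N(u)}{(x^2+u^2)^2}\,du\sim c\log x,
\end{equation}
so $h\rho_x(0)\sim N(h)$. By Corollary~\ref{cor:density}, for $t\ge0$,
\[
h\rho_x(0)\le\int_t^{t+h}\rho_x(u)\,du\le N(t+h)-N(t)+E(t),
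\]
where $E(t)$ is the contribution of the points $\pm\gamma$ outside $(t,t+h]$. Each point contributes at most
\[
\int_\R P_x(u)\min(|u|,h)\,du\ll x\log(h/x)
\]
to $\int_0^TE$. A point with $\gamma>4T$ contributes $O(Thx/\gamma^2)$. Hence
\[
\int_0^TE(t)\,dt\ll Tx\log T\log\log T+hx\log T\ll Th\log\log T.
\]
This is $o(T\,N(h))$, which proves \eqref{eq:super}.
\end{proof}

\section{A finite ferromagnet with adjustable zeros}\label{sec:block}
Independent letters of total weight $\Lambda$ have $\Lambda/\pi$ zeros per unit height on average. The next proposition makes nearly all of them adjustable. Implied constants in this section are absolute.

\begin{proposition}[Adjustable block]\label{prop:block}
Let $L$ be a sufficiently large integer and $\delta\coloneqq L^{-55}$. There are finitely many weights, of total $\Lambda\asymp L^8$, and finitely many disjoint closed intervals of length $\delta$ in $(0,\infty)$, called \emph{slots}, with these properties.
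\begin{enumerate}
\item[(i)] For $0<u\le e^L/2$, at least $\frac{\Lambda u}\pi\bigl(1-O(L^{-2}+u^{-1})\bigr)$ slots have their left endpoint in $[u,2u]$.
\item[(ii)] For every choice of one point $y$ in each slot, there are couplings $J_{uv}\ge0$ such that $Z(iy)=0$ at all chosen points and
\[
\log Z(x)\le\Lambda\min(x,2x^2)\qquad(x\ge0).
\]
\end{enumerate}
\end{proposition}

The letters are of two kinds. \emph{Carriers} hold almost all the weight and supply the zeros. \emph{Tuners} move those zeros as in \eqref{eq:two}. All carriers share the same tuners, and this keeps the weight of the tuners negligible.

\begin{proof}
\emph{The letters.} Put $W\coloneqq L^{-5}$. For each $f\in W\mathbb Z\cap[1,e^L]$ take a tuner of weight $\lambda_f\coloneqq\pi/(2f)$, whose first harmonic is $f$. The tuners have total weight $O(L^6)$. Take $L^8$ carriers with weights in $[1,2]$, to be chosen below. They have total weight $\Lambda(1-O(L^{-2}))$. Every weight is at most $2$.

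For a carrier $o$, let $\mathcal A_o$ be the set of its harmonics in $[2,e^L]$. The \emph{mass} of a set of harmonics is $\sum1/a$, so $\mathcal A_o$ has mass $O(L)$. To $b\in\mathcal A_o$ assign the tuner $f(b)$ with $W\le b-f(b)<2W$. Distinct harmonics of one carrier receive distinct tuners. Put
\[
\phi_f(t)\coloneqq-\lambda_f\tan(\lambda_ft),\qquad\text{so that}\qquad
\phi_{f(b)}(b)=\frac{1+O(W^2)}{b-f(b)}>1.
\]
For distinct $a,b\in\mathcal A_o$ define
\[
C_{ab}\coloneqq\frac{|\phi_{f(b)}(a)|}{\phi_{f(b)}(b)}\in[0,\infty],\qquad C^*_{ab}\coloneqq\min(C_{ab},1),
\]
and set the diagonal entries to zero. To first order, $C_{ab}$ is the displacement of $a$ caused by a unit displacement of $b$.

\medskip\noindent\emph{Interference along one carrier.} Appendix~\ref{app:cross} proves that, for every $b\in\mathcal A_o$,
\begin{equation}\label{eq:cross}
\sum_a\frac ba\,C^*_{ab}\le\frac14,\qquad\sum_{a:\,C_{ab}>1}\frac ba\ll L^{-3}.
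\end{equation}
By the first bound, $2C^*$ has operator norm at most $\frac12$ for the norm $\sum|w_a|/a$. Hence $\mathbf w\coloneqq3\sum_{k\ge0}(2C^*)^k\mathbf1$ satisfies
\begin{equation}\label{eq:w}
w_a=3+2\sum_bC^*_{ab}w_b,\qquad w_a\ge3,\qquad\sum_a\frac{w_a}a\ll L.
\end{equation}
Discard $a$ if $w_a>L^3$ or if $C_{ab}>1$ for some $b$. By \eqref{eq:cross} and \eqref{eq:w}, this removes mass $O(L^{-2})$ from each $\mathcal A_o$.

\medskip\noindent\emph{Resonance with other letters.} Also discard $a\in\mathcal A_o$ if
\[
S_o(a)\coloneqq\sum_{v\ne o}\lambda_v|\sec\lambda_va|>L^{12}.
\]
If the carrier weights are independent and uniform on $[1,2]$, the expected mass removed from $\mathcal A_o$ is $O(L^{-2})$, by Appendix~\ref{app:res}. Fix weights for which the total discarded mass, over all carriers, is $O(L^6)$.

\medskip\noindent\emph{The slots.} To each retained harmonic $a$ attach the slot
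\[
\bigl[a+\tfrac12(w_a-1)\delta,\ a+\tfrac12(w_a+1)\delta\bigr]\subset(a,a+L^3\delta).
\]
If $a'$ is a harmonic of another carrier, then $|a-a'|^{-1}\le S_o(a)\le L^{12}$. The slots are therefore disjoint. For $2\le u\le e^L/2$, carrier $o$ has at least $\lambda_o(u-1)/\pi-1$ harmonics in $[u,2u-1]$. In total $O(uL^6)$ of these were discarded. This proves (i), which is trivial for $u<2$.

\medskip\noindent\emph{The couplings.} Give each retained $b$ a parameter $g_b\in[0,w_b\delta]$. Couple its carrier $o$ to its tuner $f=f(b)$ by
\[
\tanh J_{of}=\tau_{of}\coloneqq\frac{g_b\lambda_o\lambda_f}{\phi_f(b)}\le L^3\delta\,\lambda_o\lambda_f.
\]
All other couplings are zero. Let $\E$ denote the uniform average over words. Then $Z(iy)$ is a positive multiple of the real number $\E\bigl[e^{iy\bl\cdot\bs}\prod_{\{u,v\}}(1+\tau_{uv}\sigma_u\sigma_v)\bigr]$.

Fix a retained $a\in\mathcal A_o$, and write the point chosen in its slot as $y=a+\eta_a$. Use
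\[
e^{i\eta_a\lambda_v\sigma_v}=\cos(\eta_a\lambda_v)\bigl(1+i\sigma_v\tan\eta_a\lambda_v\bigr).
\]
It follows that $Z(iy)$ is a positive multiple of
\begin{equation}\label{eq:expand}
\E\Bigl[e^{ia\bl\cdot\bs}\prod_U(1+c_U\sigma_U)\Bigr],\qquad\sigma_U\coloneqq\prod_{v\in U}\sigma_v.
\end{equation}
Here $U$ runs over singletons, with $c_{\{v\}}=i\tan\eta_a\lambda_v$, and over pairs, with $c_{\{u,v\}}=\tau_{uv}$.

Put $\Pi\coloneqq i\sin(\lambda_oa)\prod_{v\ne o}\cos(\lambda_va)$, a nonzero imaginary number. Since $\cos\lambda_oa=0$, for every $U\subset V$ we have
\[
\E\bigl[e^{ia\bl\cdot\bs}\sigma_U\bigr]=
\begin{cases}\Pi\prod_{v\in U\setminus\{o\}}i\tan\lambda_va,&o\in U,\\0,&o\notin U.\end{cases}
\]
Let $\beta_o\coloneqq1$ and $\beta_v\coloneqq|\sec\lambda_va|$ for $v\ne o$. Since $S_o(a)\le L^{12}$,
\[
\omega\coloneqq\sum_U|c_U|\prod_{v\in U}\beta_v\le2L^3\delta(2+L^{12})+L^3\delta(2+L^{12})^2\ll L^{27}\delta.
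\]
Expand the product in \eqref{eq:expand}. As all $\beta_v\ge1$, the terms containing at least two of the $c_U$ have total modulus at most $|\Pi|(e^\omega-1-\omega)\ll|\Pi|\delta/L$. The constant term vanishes, and the linear terms survive only when $o\in U$. Dividing \eqref{eq:expand} by the real number $i\lambda_o\Pi$ gives the real continuous function
\[
\Psi_a(\mathbf g)=\eta_a-g_a-\sum_{b\ne a}g_b\frac{\phi_{f(b)}(a)}{\phi_{f(b)}(b)}+O(\delta/L).
\]
The sum runs over the retained harmonics of $o$.

Since $a$ is retained, $C_{ab}=C^*_{ab}$ for all $b$. By \eqref{eq:w}, the sum has modulus at most $\frac12(w_a-3)\delta$. Whatever the other parameters are,
\[
g_a=0\ \Longrightarrow\ \Psi_a\ge\delta-O(\delta/L)>0,\qquad
g_a=w_a\delta\ \Longrightarrow\ \Psi_a\le-\delta+O(\delta/L)<0.
\]
The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map from a box in $\R^n$ to $\R^n$ has a zero if each coordinate function has opposite signs on the corresponding pair of opposite faces. So for some $\mathbf g$ all the $\Psi_a$ vanish together.

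\medskip\noindent\emph{Growth.} The bound $Z(x)\le e^{\Lambda x}$ is immediate. Also $\sum\tau_{uv}\le L^3\delta\Lambda^2=o(1)$, so the normalized weight $e^{\mathcal H}$ has density at most $2$ with respect to $\E$. Put $Z_0(x)\coloneqq\prod_v\cosh\lambda_vx$. Averaging the nonnegative function $\cosh(x\bl\cdot\bs)-1$ gives
\[
Z(x)\le1+2(Z_0(x)-1)\le Z_0(x)^2\le e^{x^2\sum\lambda_v^2}\le e^{2\Lambda x^2}.\qedhere
\]
\end{proof}

\section{Layers and infinite products}\label{sec:layer}
Dividing all weights by $r$ multiplies all zeros and slots by $r$. We combine many dilated blocks into a \emph{layer}, whose slots cover almost every height many times. From now on, implied constants may depend on $\kappa$ and $\Gamma$.

\begin{proposition}[Layer]\label{prop:layer}
Fix $\kappa>0$. Let $L$ be a sufficiently large integer, let $m\ge L^{70}$, and let $H$ be the largest power of two not exceeding $m/(2L^{55})$. Let $Y\subset[1,e^L)$ be a multiset with at most $\kappa H$ points in each \emph{window} $I_n\coloneqq[nH,(n+1)H)$. Then some finite ferromagnet satisfies
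\[
\log Z(x)\le\pi\kappa\min(x,2x^2/m)\qquad(x\ge0),
\]
and $Y\setminus\Gamma_Z$ has $O(TL^{-2}+m)$ points in $[T,2T)$, for every $T\ge1$.
\end{proposition}
\begin{proof}
Let $R$ be the largest integer with $\frac\Lambda m\bigl(1+\frac R{2\log2}\bigr)\le\pi\kappa$. Take $R$ disjoint copies of the block, dilated by
\[
r_j\coloneqq m\,2^{(j-\theta_j)/R},\qquad1\le j\le R,
\]
where the $\theta_j$ are independent and uniform on $[0,1]$. Comparison with an integral gives $\Lambda\sum1/r_j\le\pi\kappa$. The growth bound then follows from Proposition~\ref{prop:block}(ii), for any choice of points in the slots.

Let $X_n$ count the dilated slots with left endpoint in $I_{n-1}$. Each has length at least $m\delta\ge2H$, so it contains $I_n$. Each copy contributes at most one. Thus $X_n$ is a sum of independent indicators, and its variance is at most its mean $\mu_n$.

The $r_j$ have total intensity $R\,dr/(r\log2)$ on $[m,2m]$. Apply Proposition~\ref{prop:block}(i) with $u=t/(2m)$. It shows that the intensity of dilated left endpoints at $t\le e^L$ is at least
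\[
\frac R{t\log2}\cdot\frac{\Lambda t}{2\pi m}\bigl(1-O(L^{-2}+m/t)\bigr)=\kappa\bigl(1-O(L^{-2}+m/t)\bigr).
\]
So for $m\le nH\le e^L$ and a suitable constant $K_0$,
\[
\mu_n\ge\nu_n\coloneqq\kappa H\bigl(1-K_0L^{-2}-K_0m/(nH)\bigr)_+.
\]
If $\nu_n>0$, then $(\nu_n-X_n)_+\le(\nu_n/\mu_n)|\mu_n-X_n|$, whose mean is at most $\sqrt{\kappa H}$. We can therefore fix the $\theta_j$ so that
\[
\sum_{m\le nH\le e^L}\frac{(\nu_n-X_n)_+}{nH}\ll\frac L{\sqrt H}\ll L^{-2}.
\]

Assign as many points of $Y\cap I_n$ as possible to distinct slots counted by $X_n$. Choose arbitrary points in the unused slots, and apply Proposition~\ref{prop:block}(ii) to each copy. Equal points go to different copies, so multiplicities are respected. At most $(\kappa H-X_n)_+$ points of $I_n$ are missed. For $T\ge2m$, summing over the windows that meet $[T,2T)\cap[1,e^L)$ gives $O(TL^{-2}+m)$. For $T<2m$, the set $Y\cap[T,2T)$ itself has only $O(m)$ points.
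\end{proof}

We have no direct information about the zeros that were not prescribed. Jensen's formula shows that there is little room for them.

\begin{lemma}[Surplus bound]\label{lem:jensen}
Let $Z_j$ be transforms of finite ferromagnets. Suppose that $\sum_j\log Z_j(x)\le\pi x\,\ell(x)$ for $x\ge0$, with $\ell$ finite and nondecreasing. Then $F\coloneqq\prod_jZ_j$ belongs to $\G$, and for every $\Gamma'\subset\Gamma_F$,
\[
N_{\Gamma_F\setminus\Gamma'}(T/e)\le T\ell(T)-\int_0^TN_{\Gamma'}(t)\frac{dt}t.
\]
\end{lemma}
\begin{proof}
The Taylor coefficients of $Z_j$ are nonnegative, so $|Z_j(z)-1|\le Z_j(|z|)-1$. Hence the product converges locally uniformly. Also $|F(z)|\le F(|\Re z|)$, so Jensen's formula gives
\[
2\int_0^TN_{\Gamma_F}(t)\frac{dt}t\le\frac1{2\pi}\int_0^{2\pi}\pi T|\cos\theta|\,\ell(T)\,d\theta=2T\ell(T).
\]
Subtract the contribution of $\Gamma'$, and restrict the remaining integral to $[T/e,T]$.
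\end{proof}

\section{Realization of prescribed zero sets}\label{sec:real}
Throughout this section $\kappa\coloneqq c\log2$. We distribute $\Gamma$ among layers with parameters $m_j,L_j,H_j$, for all sufficiently large $j$. The distribution is done separately in each range $[T,2T)$ with $T=2^k$. A layer used in this range will have $H_j\le T$, so its windows partition the range.

\subsection{Superadditive multisets}
\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Rightarrow$(a)]
Take $m_j=2^j$ and $L_j=j^2$. Then $H_j\asymp2^jj^{-110}$ is eventually nondecreasing, so the windows of successive layers are nested.

Fix $\epsilon\in(0,\frac12)$ and let $k$ be large. Go through the indices $j\in[\epsilon k,(1-\epsilon)k]$ in increasing order. From each of its windows in $[T,2T)$, layer $j$ takes $\lfloor\kappa H_j\rfloor$ points of $\Gamma$ that have not yet been taken. If fewer remain, it takes them all, and we call the window \emph{deficient}. A deficient window $I$ has been emptied by the layers up to $j$, so
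\begin{equation}\label{eq:deficient}
\#(\Gamma\cap I)\le\kappa(j-\epsilon k+1)H_j.
\end{equation}

Choose a multiple $\alpha$ of $\epsilon/4$ with $j-\epsilon k/2\le\alpha k\le j-\epsilon k/4$, and put $h\coloneqq(2T)^\alpha$. Only finitely many values of $\alpha$ occur, all in $(0,1)$. Uniformly in $j$, we have $h=o(H_j)$ and $N(h)\sim\kappa\alpha kh$. Let $I'$ be $I$ with its final segment of length $h$ removed. Then
\[
\int_{I'}\bigl(N(t+h)-N(t)\bigr)\,dt\le h\,\#(\Gamma\cap I).
\]
For deficient $I$, \eqref{eq:deficient} therefore gives
\[
\int_I\bigl(N(t)+N(h)-N(t+h)\bigr)_+dt\ge(H_j-h)N(h)-h\,\#(\Gamma\cap I)\ge\Bigl(\frac\epsilon2-o(1)\Bigr)\kappa khH_j.
\]
By \eqref{eq:super}, the integral over $[0,2T]$ is $o(Tkh)$. So only $o(T/H_j)$ windows are deficient, uniformly in $j$.

The layers thus take at least $(1-2\epsilon-o(1))\kappa kT$ points, out of $(1+o(1))\kappa kT$. Now let $\epsilon=\epsilon_k$ tend to zero sufficiently slowly, with $\epsilon_k\ge k^{-1/3}$. Then all but $o(kT)$ points of $\Gamma\cap[T,2T)$ are taken.

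Let $Y_j$ consist of the points taken by layer $j$ over all ranges. Whenever $j$ is used, $L_j\ge k^{4/3}$, so $Y_j\subset[1,e^{L_j})$. Proposition~\ref{prop:layer} supplies transforms $Z_j$. The number of taken points in $[T,2T)$ that they miss is
\[
\ll\sum_{j\le k}(Tj^{-4}+2^j)\ll T.
\]
Apply Lemma~\ref{lem:jensen} with
\[
\ell(x)=\kappa\sum_j\min(1,2x/m_j),
\]
which is at most $c\log x+O(1)$ for $x\ge1$. The multiset $\Gamma'=\Gamma\cap\Gamma_F$ omits $o(T\log T)$ points of $\Gamma$ up to height $T$, now for all real $T\to\infty$. Hence $\int_0^TN_{\Gamma'}(t)\,dt/t\sim cT\log T$, and the lemma gives $N_{\Gamma_F\setminus\Gamma'}(T)=o(T\log T)$.
\end{proof}

\subsection{Regular multisets}
\begin{proof}[Proof of Theorem~\ref{thm:quant}, existence]
Put $K\coloneqq71+5A$, and take
\[
m_j\coloneqq2^jj^{-K-5},\qquad L_j\coloneqq\lfloor m_j^{1/70}\rfloor.
\]
For large $j$ we have $H_j\ge m_j^{1/5}$ and $m_{j+1}\ge\frac32m_j$. In the range $[T,2T)$, with $k$ large, use the layers satisfying
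\[
k^K\le m_j\le T/k^2.
\]
These include all $j$ with $(K+1)\log_2k\le j\le k+(K+3)\log_2k$, so there are at least $k+\log_2k$ of them. Each has $e^{L_j}\ge2T$ and $H_j\ge k^{A+14}$.

List the points of $\Gamma\cap[T,2T)$ in increasing order and deal them cyclically to these layers. By \eqref{eq:regular}, a window of layer $j$ in this range contains at most $(\kappa k+O(1))H_j$ points of $\Gamma$. Layer $j$ receives at most
\[
\frac{(\kappa k+O(1))H_j}{k+\log_2k}+1\le\kappa H_j
\]
of them. So Proposition~\ref{prop:layer} applies to every layer. The number of points missed in $[T,2T)$ is
\[
\ll\sum_j(TL_j^{-2}+m_j)\ll T/k^2,
\]
where the sum is over the layers in use.

Let $\Gamma_0$ consist of all missed points, together with the finitely many points below the first range. Then $\sum_{\gamma\in\Gamma_0}1/\gamma<\infty$. For each $\gamma\in\Gamma_0$ add one uncoupled letter of weight $\pi/(2\gamma)$. These letters have finite total weight. The product $F$ of all the transforms satisfies $\Gamma\subset\Gamma_F$, and Lemma~\ref{lem:jensen} applies with
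\[
\ell(x)=\kappa\sum_j\min(1,2x/m_j)+\sum_{\gamma\in\Gamma_0}\frac1{2\gamma}=c\log x+O(\log\log x)\qquad(x\to\infty).
\]
Since $\int_0^TN_\Gamma(t)\,dt/t=cT\log T+O(T)$, the surplus is $O(T\log\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}, sharpness]
Put $t_0\coloneqq3$ and $t_{n+1}\coloneqq t_n+\log^2t_n$. Let $\Gamma$ be supported on these points, with $N_\Gamma(t_n)=\lfloor t_n\log t_n\rfloor$. Then \eqref{eq:regular} holds with $c=1$, $c'=0$ and $A=3$. Suppose that $F\in\G$, that $\Gamma\subset\Gamma_F$, and that $\Gamma_1\coloneqq\Gamma_F\setminus\Gamma$ has counting function $o(T\log\log T)$.

Take $x=\log T$. The points $t\in[T,2T]$ at distance at least $\frac13\log^2T$ from $\Gamma$ form a set of measure $\gg T$. At each of them, $\Gamma$ contributes
\[
\ll1+\sum_{n\ge1}\frac{x\log^3T}{n^2\log^4T}\ll1
\]
to $\rho_x(t)$. But Corollary~\ref{cor:density} and \eqref{eq:center} give $\rho_x(t)\ge(1-o(1))\log\log T$. So $\Gamma_1$ contributes $\gg T\log\log T$ to $\int_T^{2T}\rho_x$. On the other hand, its contribution is
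\[
\ll N_{\Gamma_1}(4T)+Tx\sum_{\gamma\in\Gamma_1,\ \gamma>4T}\gamma^{-2}=o(T\log\log T).
\]
This is a contradiction.
\end{proof}

\section{Relation to the Riemann zeros}\label{sec:xi}
Let $\Gamma_\zeta$ be the multiset of positive ordinates of the nontrivial zeros of $\zeta$, whether or not those zeros lie on the critical line. The Riemann--von Mangoldt formula \cite[Theorem 9.4]{tit} states that
\[
N_{\Gamma_\zeta}(T)=\frac T{2\pi}\log\frac T{2\pi e}+O(\log T).
\]
\begin{corollary}[Zeta ordinates as Lee--Yang zeros]\label{cor:zeta}
There is a countable disjoint union of finite ferromagnets whose transform $F$ satisfies
\[
\Gamma_\zeta\subset\Gamma_F,\qquad
N_{\Gamma_F}(T)=\Bigl(1+O\Bigl(\frac{\log\log T}{\log T}\Bigr)\Bigr)N_{\Gamma_\zeta}(T).
\]
The Riemann Hypothesis holds if and only if $F(s-\frac12)/\xi(s)$ is entire. In that case the quotient has $O(T\log\log T)$ zeros in $|s|\le T$.
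\end{corollary}
\begin{proof}
Apply the construction for Theorem~\ref{thm:quant}. Under the Riemann Hypothesis the zeros of $\xi$ are the points $\frac12\pm i\gamma$ with $\gamma\in\Gamma_\zeta$, so the quotient is entire. Conversely, if it is entire, every zero of $\xi$ is a zero of $F(s-\frac12)$. By \eqref{eq:product} it lies on the critical line.
\end{proof}

Unconditionally, more than two thirds of the zeros of $\zeta$ lie on the critical line \cite{af}. So more than two thirds of all zeros of $F(s-\frac12)$ are zeros of $\zeta$.

\paragraph{Spacing statistics.}
Moving each point $\gamma$ by at most a fixed power of $\log\gamma$ preserves \eqref{eq:regular}, with a larger $A$. At this density, therefore, ferromagnetism does not restrict the statistics of zeros on the scale of their mean spacing. In particular, no property of the zeta ordinates that survives changes of density zero can show that $\xi(\frac12+z)/\xi(\frac12)$ lies outside $\G$.

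\section{Positioning, scope, and limitations}\label{sec:scope}
\paragraph{Earlier work.}
The class $\G$ and its product formula come from \cite{ly,sg,n75}, and the proposed link with $\xi$ is due to Kac and Newman. Work on that link has tested necessary conditions. Newman \cite{n91} showed that $\xi$ satisfies the Griffiths--Hurst--Sherman inequality. In a different context, Lagarias \cite{lag} proved under the Riemann Hypothesis that $\xi$ has the property stated in Corollary~\ref{cor:density}.

The closest converse theorems concern general Lee--Yang polynomials. Ruelle \cite{ruelle} characterized them. Alon, Cohen and Vinzant \cite{acv} showed that every real-rooted exponential polynomial arises from one by restriction. Neither result realizes prescribed zeros with nonnegative pair couplings. For Ising chains, the zeros are described through orthogonal polynomials on the circle in \cite{dmy}.

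The motion of zeros under a change of couplings, which underlies \eqref{eq:two}, is studied in \cite{ng,hjn}. Theorem~\ref{thm:mag} is an imaginary-field counterpart of the real-field inequality of Ding, Song and Sun \cite{dss}. Their reduction to fields equal to $0$ or $\infty$ suggested its proof.

\paragraph{Present contribution.}
We know of no earlier version of Theorems~\ref{thm:main} and~\ref{thm:quant} or of the adjustable block. We have also not found Theorem~\ref{thm:mag} in the literature.

\paragraph{Limitations.}
We do not prove that $\xi(\frac12+z)/\xi(\frac12)$ itself belongs to $\G$, even under the Riemann Hypothesis. The couplings in Corollary~\ref{cor:zeta} are chosen using the ordinates, so the corollary gives no information about real parts. The sharpness example has error term $O(\log^3T)$, and it does not show that any surplus is needed for $\zeta$.

\section{Discussion and further directions}\label{sec:discussion}
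The surplus at height $T$ has two main sources. Layers whose scale is below a power of $\log T$ have passed the end of their adjustable range. Layers whose scale is within a power of $\log T$ of $T$ are not yet used. There are $O(\log\log T)$ layers of each kind. Removing the surplus would require control of the harmonics of a fixed letter at all heights, and Proposition~\ref{prop:block} does not provide this.

A second problem is to obtain suitable couplings from the primes. Corollary~\ref{cor:zeta} shows what such a description could aim for. Divisibility by $\xi$ would be enough for the Riemann Hypothesis, and a ferromagnet with the same asymptotic density of zeros can achieve it if the hypothesis is true.

\section{Conclusion}
Complement symmetry of binary words singles out the critical line, and ferromagnetic couplings put zeros on it. At density $cT\log T$, and up to density zero, superadditivity of the counting function is the only restriction on where they lie. The zeta ordinates satisfy this restriction, and they make up asymptotically all the Lee--Yang zeros of a single ferromagnet.

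\section*{Declaration of generative AI use}
This paper was written by an AI system. Its proofs use no numerical computation and have not been independently refereed.

\appendix
\section{Auxiliary calculations}
We use the notation of Section~\ref{sec:block}. For $t>0$, let $\dist_v(t)$ be the distance from $t$ to the harmonics of the letter $v$. Since $\lambda_v\dist_v(t)\le\pi/2$,
\begin{equation}\label{eq:trig}
\lambda_v|\tan\lambda_vt|\le\frac1{\dist_v(t)},\qquad
\lambda_v|\sec\lambda_vt|\le\frac\pi{2\dist_v(t)}.
\end{equation}

\subsection{The interference bounds}\label{app:cross}
Fix $b\in\mathcal A_o$. Put $f\coloneqq f(b)$ and $\Delta\coloneqq b-f\in[W,2W)$. Let $q\coloneqq\pi/\lambda_o\in[\pi/2,\pi]$ be the spacing of the harmonics of $o$. Group the $a\in\mathcal A_o\setminus\{b\}$ by the odd integer $d\le e^L+1$ for which $(d-1)f\le a<(d+1)f$. By \eqref{eq:trig},
\[
C_{ab}\le(1+O(W^2))\frac\Delta{|a-df|}.
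\]
Let $a_d$ be a harmonic of $o$ nearest to $df$. Thus $a_1=b$.

\emph{Terms with $a\ne a_d$.} These harmonics have spacing $q$ and lie at distance at least $q/2$ from $df$. In each group, therefore, $\sum|a-df|^{-1}\ll L$. For $d\ge3$ we have $b/a\ll1/d$. For $d=1$ we use
\[
\frac b{a|a-f|}\le\frac2a+\frac2{|a-f|}.
\]
The total contribution to $\sum_a(b/a)C^*_{ab}$ is $\ll WL\sum_d1/d\ll WL^2$.

\emph{Terms $a_d$ with $d\Delta\ge q/2$.} Since $db$ is a harmonic of $o$, we have $|a_d-df|=|d\Delta-nq|$, where $n\ge1$ is an integer nearest to $d\Delta/q$. Also $b/a_d\ll1/d\ll W/n$. For fixed $n$, the numbers $d\Delta$ have spacing $2\Delta$ and lie within $q/2$ of $nq$. Hence
\[
\sum_d\min\Bigl(1,\frac{2\Delta}{|d\Delta-nq|}\Bigr)\ll\log\frac1W\ll L.
\]
Summing over $n\le e^L$ gives a contribution $O(WL^2)$.

\emph{Terms $a_d$ with $d\ge3$ and $d\Delta<q/2$.} Here $a_d=db$ and $C_{a_db}\le(1+O(W^2))/d<1$. Their contribution is at most
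\[
(1+O(W^2))\sum_{d\ge3\text{ odd}}\frac1{d^2}=(1+O(W^2))\Bigl(\frac{\pi^2}8-1\Bigr).
\]

Since $\pi^2/8-1<0.24$ and $WL^2=L^{-3}$, the first bound in \eqref{eq:cross} follows for large $L$. Entries with $C_{ab}>1$ have $C^*_{ab}=1$ and occur only in the first two classes. This gives the second bound.

\subsection{The resonance bound}\label{app:res}
Condition on all weights except $\lambda_o$. A letter $v\ne o$ has first harmonic $f=\pi/(2\lambda_v)\in[\pi/4,e^L]$. For odd $d$, the part of $[2,e^L]$ in $[(d-1)f,(d+1)f]$ contributes $O(L/(df))$ to
\[
\int_2^{e^L}\min\Bigl(\frac\pi{2\dist_v(t)},L^{12}\Bigr)\frac{dt}t.
\]
For $d=1$, this is seen by treating $t\le f/2$ and $t\ge f/2$ separately. The whole integral is thus $O(\lambda_vL^2)$. By \eqref{eq:trig} and Markov's inequality, the set $\mathcal B\coloneqq\{t\in[2,e^L]:S_o(t)>L^{12}\}$ satisfies
\[
\int_{\mathcal B}\frac{dt}t\ll\frac{\Lambda L^2}{L^{12}}\ll L^{-2}.
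\]
The harmonics of $o$ are $c_n/\lambda_o$ with $c_n\coloneqq(n+\frac12)\pi$, $n\ge0$. Substituting $t=c_n/\lambda_o$ shows that the expected mass of those lying in $\mathcal B$ is
\[
\int_{\mathcal B}\Bigl(\sum_{t\le c_n\le2t}\frac{c_n}{t^2}\Bigr)\frac{dt}t\ll L^{-2}.
\]

\section{Notation reference}\label{app:notation}
\begin{center}\small
\begin{tabularx}{\linewidth}{@{}p{.18\linewidth}Xp{.1\linewidth}@{}}
\toprule
Symbol & Meaning & Section\\\midrule
$\cZ,\ M_o$ & Partition function with site-dependent fields; magnetization at $o$. & \ref{sec:mag}\\
$\rho_x$ & Density of zeros smoothed at scale $x$. & \ref{sec:mag}\\
$L,\ \Lambda$ & Logarithm of the adjustable range of a block; its total weight. & \ref{sec:block}\\
$W,\ \delta$ & Tuner spacing $L^{-5}$; slot length $L^{-55}$. & \ref{sec:block}\\
$C_{ab},\ w_a,\ g_a$ & Interference matrix; range factor; coupling parameter. & \ref{sec:block}\\
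$m,\ H,\ \kappa$ & Scale of a layer; window length; capacity per unit height. & \ref{sec:layer}\\
\bottomrule
\end{tabularx}
\end{center}

\end{document}
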